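# One Error Budget per Arm Suffices for Pairwise Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise pure exploration, introduced by Wu, Shi, Zhou and Shen (2025), covers the bandit identification tasks whose answers are conjunctions of comparisons between arms. Their algorithm stops when every comparison in some answer passes a likelihood ratio test, and its Bernoulli threshold divides the error probability $\delta$ among all $K(K-1)$ ordered pairs. We ask whether so many pairs must be paid for, and show that they need not. For every pairwise task and every sampling rule, it suffices to give each *arm* an error budget, with the budgets summing to $O(\delta)$ within each answer. In particular, if no answer mentions more than $s$ arms, the threshold $\log(s/\delta)$ is valid up to iterated logarithms, however many pairs and answers there are. A matching lower bound holds for every task. Unequal budgets let cheap arms absorb the multiplicity correction. The proof combines mixture martingales with vertex cover duality. The saving disappears if comparisons are allowed a tolerance, or if differences of means are replaced by sums.

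## 1 INTRODUCTION

A fixed-confidence bandit algorithm consists of a sampling rule and a stopping rule. The stopping rule is usually made valid under arbitrary sampling, so that the two can be designed separately. Wu et al. (2025) follow this pattern in CAET, their algorithm for pairwise tasks with arm-specific costs.

Two kinds of stopping rules are in common use, and each has a drawback. Consider two equally sampled unit-variance Gaussian arms with gap $\Delta$, among $K$ arms, and ignore iterated logarithms. An *interval rule* needs only $K$ confidence statements, but it adds the two radii, which takes $8\Delta^{-2}\log(K/\delta)$ pulls per arm. A *generalized likelihood ratio* (GLR) rule adds the variances instead, but a union bound over pairs leads to $4\Delta^{-2}\log(K^2/\delta)$ pulls. When $K$ is large and $\delta$ is moderate, the union bound cancels the whole advantage of the GLR rule.

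We show that pairwise tasks do not have this trade-off: $4\Delta^{-2}\log(K/\delta)$ pulls suffice. The contributions are as follows.

- **Lower bound.** For every pairwise task, a Gaussian GLR threshold that is valid under all sampling rules must reach $\log(s/\delta)$, up to an iterated logarithm (Theorem 1). Here $s\le K$ is the largest number of arms in an answer.
- **Per-arm budgets.** We give a GLR-type rule in which arm $a$ has its own budget $\delta_a$. If the budgets sum to at most $\eta$ within each answer, its error probability is at most $e^{2\eta}-1$ (Theorem 2). For Bernoulli arms this is tight up to a universal factor, for every task and all budgets.
- **Explicit thresholds.** CAET's Bernoulli threshold $\log(2K(K-1)t/\delta)$ can be replaced by $\log(8st/\delta)$. For general exponential families, $\log(s/\delta)$ plus iterated logarithms suffices (Propositions 1 and 2).
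- **Costs.** The multiplicity term in the cost of certifying an answer becomes a cross-entropy between the optimal cost proportions and the budgets. Zero-cost arms drop out of it (Proposition 3).
- **Limits.** No union bound over pairs can give these results, and two natural relaxations of pairwise tasks do require $2\log K$ (Section 7).

## 2 RELATED WORKS

**Stopping thresholds.** For Bernoulli best arm identification, Garivier and Kaufmann (2016) proved that $\log(2(K-1)t/\delta)$ is valid. De Heide (2026) examines the role of that union bound. The closest general results are those of Kaufmann and Koolen (2021). They bound the joint deviation of a subset of arms and then take a union bound over subsets, which for a general pairwise task ranges over order $K^2$ pairs. Interval rules such as LUCB (Kalyanakrishnan et al., 2012) pay per arm, but lose the optimal constant as $\delta\to0$.

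**Rank verification.** With a fixed design, the observed winner or top set can be verified without a multiplicity correction (Gutmann and Maymin, 1987; Hung and Fithian, 2019; Sood, 2025). Theorem 1 shows that adaptive sampling destroys this property for every pairwise task. Among recent sequential methods, Khosravi and Huo (2026) control all reported comparisons simultaneously, and Kuang and Xia (2026) eliminate candidate answers using one betting process per candidate. Our question concerns the error of a single answer certified by two-arm tests.

**Techniques.** We use the method of mixtures (Robbins, 1970), with a discrete prior in the spirit of Kaufmann and Koolen (2021), and the weighted vertex cover theorem of Egerváry (1931). Bounding a weighted count by the probabilities of disjoint events is familiar from set-pair inequalities (Tuza, 1987). To our knowledge, these tools have not previously been combined to calibrate a stopping rule.

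## 3 PROBLEM FORMULATION

### 3.1 Bandit Model

There are $K$ arms. Their rewards come from a regular one-parameter exponential family, with means $\mu_a$ in an open interval $J$. A pull of arm $a$ has expected cost $c_a\ge0$. A sampling rule is any non-anticipating, possibly randomized, way of choosing arms.

Let $d(x,\lambda)$ be the Kullback–Leibler divergence between the distributions with means $x$ and $\lambda$, extended by continuity when an empirical mean $x$ is an endpoint of $J$. With $N_a(t)$ and $\hat\mu_a(t)$ the count and empirical mean of arm $a$, write
$$\ell_a(t,\lambda)=N_a(t)\,d(\hat\mu_a(t),\lambda),$$
which is zero for an unsampled arm.

Ville's inequality states that a nonnegative supermartingale $E$ ever reaches $v$ with probability at most $E(0)/v$. For the running mean $x_n$ of $\mathcal N(\mu,1)$ samples and $h>0$, it gives
$$\mathbb P(\exists n\ge j:\ x_n-\mu\ge h)\le e^{-jh^2/2}.\tag{1}$$
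Gaussian arms have unit variance throughout, and $\bar\Phi$ is the standard normal tail.

### 3.2 Pairwise Tasks

**Definition 1** (Wu et al., 2025). A *pairwise task* is a list of acyclic sets $\mathcal I_1,\dots,\mathcal I_M$ of ordered pairs of arms, with $M\ge2$, such that every ranking of the arms agrees with exactly one of them.

Answer $m$ has the *cell*
$$C_m=\{\lambda\in J^K:\lambda_a>\lambda_b\text{ for all }(a,b)\in\mathcal I_m\}.$$
The cells are disjoint, since a nonempty open intersection would contain a point without ties. Let $V_m$ be the set of arms occurring in $\mathcal I_m$, and let $s=\max_m|V_m|$.

A pair $(a,b)$ is *false* if $\mu_a\le\mu_b$. Answer $m$ is *wrong* if it contains a false pair. Its *defect* is the least number of arms that meet all its false pairs.

Best arm, top-$k$ and ranking identification are pairwise tasks. So is finding a maximum-weight spanning tree whose edges are arms: each non-tree edge must be lighter than the tree edges on the cycle it closes.

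### 3.3 Stopping by Pairwise Tests

A *pair test* declares some ordered pairs *certified* at each time. An answer is certified when all its pairs are, and the procedure returns the first certified answer. CAET certifies $(a,b)$ when
$$Z_{a,b}(t):=\inf_{\lambda_a\le\lambda_b}\{\ell_a(t,\lambda_a)+\ell_b(t,\lambda_b)\}>\beta(t,\delta).\tag{2}$$
A test is *valid at level $\delta$* if a wrong answer is returned with probability at most $\delta$, for every sampling rule and every $\mu$ lying in a cell.

For $\mu\in C_m$, call a vector $(n_a)_{a\in V_m}$ *feasible* if
$$n_ad(\mu_a,\lambda_a)+n_bd(\mu_b,\lambda_b)\ge1\quad\text{for all }(a,b)\in\mathcal I_m,\ \lambda_a\le\lambda_b.$$
The characteristic cost $T^*$ of Wu et al. is the infimum of $\sum_ac_an_a$ over feasible vectors. For positive costs it is attained at some $n^*$, and $\omega^*_a=c_an^*_a/T^*$ are their optimal cost proportions.

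## 4 LOWER BOUND

We first show that every arm in an answer must be paid for. The statement covers interval rules as well as GLR rules.

**Theorem 1.** *Consider Gaussian arms, any pairwise task, and numbers $B_a\in[2,B]$. Suppose a pair test certifies $(a,b)$*

1. *only if both arms have been sampled and $\hat\mu_a>\hat\mu_b$;*
2. *whenever $t\le400K^4B^2$ and $\hat\mu_a-\hat\mu_b>\sqrt{2B_a/N_a}+\sqrt{2B_b/N_b}$.*

*Then for every $m$ there are $\mu\in C_m$ without ties and a two-batch sampling rule such that*
$$\mathbb P(\text{a wrong answer is returned})\ge\frac12\min\Big\{\sum_{a\in V_m}\bar\Phi\big(\sqrt{2B_a+2}\big),\ \frac1{10}\Big\}.$$

Test (2) satisfies both conditions with $B_a=B$ if its nonnegative threshold stays below $B$ over the stated period. Hence, for $\delta<1/20$, a valid threshold must exceed
$$\log(s/\delta)-\tfrac12\log\log(s/\delta)-O(1)$$
within a time polynomial in $K$ and $\log(1/\delta)$.

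**Proof sketch.** Take nearly equal means and pull each arm of $V_m$ once. If one observation is extreme in the harmful direction, freeze that arm and measure the others precisely. This certifies a complete ranking with one misplaced arm. Appendix A gives the full proof. ∎

## 5 THE PER-ARM BUDGET RULE

### 5.1 Scores

The rule measures the evidence against a candidate mean by $\ell_a$ minus a penalty for repeated testing. The following condition specifies which penalties are allowed.

**Definition 2.** A score $\phi(n,\ell)$, continuous in $\ell$, is *admissible* if for every $\mu_0\in J$ there is a probability measure $\rho$ on $J$ with the following property. For every $n\ge1$ and every possible empirical mean $x$, with $\ell(\xi)=n\,d(x,\xi)$,
$$\int\mathbf 1\{\phi(n,\ell(\xi))\le0\}\,e^{\ell(\mu_0)-\ell(\xi)}\,\rho(d\xi)\ \ge\ e^{\phi(n,\ell(\mu_0))}.\tag{3}$$

This is the usual lower bound on a mixture martingale, except that only means that fit the data are counted. We use two scores:
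$$\phi_{\rm inf}(n,\ell)=\ell-\log(1+2\sqrt n),$$
$$\phi_{\rm dev}(n,\ell)=\ell-2\log(1+\ell)-2\log\log_2(8n)-\log(8e).$$

### 5.2 Stopping and Decision

Fix an admissible score and budgets $\delta_a\in(0,1/2]$ before sampling. Put
$$\beta_a=\log(1/\delta_a),\qquad g_a(t,\lambda)=\max\{\phi(N_a(t),\ell_a(t,\lambda)),0\},$$
with $g_a=0$ for an unsampled arm. The **per-arm budget (PAB)** rule certifies $(a,b)$ when
$$\frac{g_a(t,\lambda_a)}{\beta_a}+\frac{g_b(t,\lambda_b)}{\beta_b}>1\qquad\text{for all }\lambda_a\le\lambda_b.\tag{4}$$
It returns the first certified answer. For the two scores above, checking (4) is a one-dimensional minimization.

For Gaussian arms with the penalties omitted, (4) reads $\hat\mu_a-\hat\mu_b>\sqrt{r_a^2+r_b^2}$, where $r_a=\sqrt{2\beta_a/N_a}$. An interval rule uses the same radii but requires $r_a+r_b$.

## 6 UPPER BOUND

### 6.1 Error Probability

**Theorem 2.** *Consider any pairwise task, any admissible score and any sampling rule. Let $\eta=\max_m\sum_{a\in V_m}\delta_a$. If $\mu$ lies in a cell, then*
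$$\mathbb P(\text{PAB ever certifies a wrong answer})\le e^{2\eta}-1.$$
*Moreover, for every $\mu\in J^K$ and every integer $r\ge1$,*
$$\mathbb P(\text{PAB ever certifies an answer of defect at least }r)\le(2e\eta/r)^r.$$

The theorem does not say that false pairs are rarely certified. With $\delta_a$ of order $\delta/K$, many of them may be. It says that they rarely extend to a complete certified answer.

**Proof sketch.** Suppose a wrong answer is certified. Set aside the arms that individually exceed their budgets. The remaining false pairs form a bipartite graph. Moving the set-aside arms and a vertex cover of this graph to their estimates takes $\mu$ into the wrong cell.

We therefore use a prior that moves each arm $a$ with probability about $\delta_a$. The cell in which the moved vector lands identifies the false pairs, so their other endpoints cost no further prior mass. Vertex cover duality shows that the evidence on these pairs repays the prior cost of the cover. Appendix B gives the full proof. ∎

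### 6.2 Thresholds

Equal budgets give thresholds for CAET's own test.

**Proposition 1 (Informational threshold).** *For Bernoulli arms and any pairwise task:*

*(a) The score $\phi_{\rm inf}$ is admissible.*

*(b) For $\delta\le1/2$, test (2) is valid with $\beta(t,\delta)=\log(8st/\delta)$.*

*(c) For any budgets, there are an instance without ties and a sampling rule under which PAB with $\phi_{\rm inf}$ errs with probability at least $(1-e^{-\eta/40})/2$.*

The worst-case error of this rule is therefore $\Theta(\min\{\eta,1\})$, with universal constants. For $K\ge5$, the threshold in (b) is at most that of Wu et al., so substituting it never delays CAET on any sample path.

**Proposition 2 (Deviational threshold).** *For every regular exponential family, $\phi_{\rm dev}$ is admissible. For every pairwise task, test (2) is valid with*
$$\beta(t,\delta)=u+4\log u,\qquad u=\log(s/\delta)+4\log\log_2(8t)+8.$$

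For Gaussian arms this matches Theorem 1 up to iterated logarithms. Both propositions are proved in Appendix C.

### 6.3 Cost of Certification

**Proposition 3.** *Consider Gaussian arms and $\mu\in C_m$.*

*(a) Let $n$ be feasible and $\varepsilon\in(0,1]$. There are random counts $\tau_a$, each depending only on the rewards of arm $a$, such that PAB with $\phi_{\rm dev}$ certifies $m$ whenever $N_a(t)\ge\tau_a$ for all $a\in V_m$. They satisfy*
$$\mathbb E\tau_a\le(1+\varepsilon)n_a\beta_a+C_\varepsilon\big(1+n_a\log\log(16+n_a)\big),$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

*(b) Let the costs be positive. Suppose a pair test ever certifies any given false pair with probability at most $\delta/(K(K-1))$, on every instance. Under every sampling rule for which it stops almost surely, the expected cost is at least*
$$T^*\Big[(1-\delta)\log\frac{K(K-1)}{\delta}-\log2\Big].$$

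The proof is in Appendix D. To interpret (a), choose weights $w_a\in(0,1]$ that sum to at most one within each answer, and set $\delta_a=w_a\delta/(2e)$. The rule is valid at level $\delta$. For $n=n^*$, the leading term in the bound on $\sum_ac_a\mathbb E\tau_a$ is
$$(1+\varepsilon)\,T^*\Big[\log\frac1\delta+\sum_a\omega^*_a\log\frac1{w_a}\Big].$$

With $w_a=1/K$ and small $\varepsilon$, this is about half the bound in (b) when $1\ll\log(1/\delta)\ll\log K$. Zero-cost arms contribute nothing to $\sum_ac_a\mathbb E\tau_a$, however small their weights. Thus $\log K$ can be reduced to the logarithm of the number of positive-cost arms.

These counts describe what the stopping rule demands. Reaching them without knowing $\mu$ is a separate problem for the sampling rule.

## 7 DISCUSSION ON SPECIAL CASES

**Top-$k$ and ranking.** With a common threshold, these tasks also admit an elementary argument. A wrong top-$k$ set omits the $i$-th best arm and includes the $(i+1)$-th for some $i$. A wrong ranking likewise reverses two adjacent arms, and the relation (2) is transitive. A union bound over $K-1$ pairs therefore suffices. This argument does not apply to spanning trees, where a wrong answer need not compare any two adjacent arms.

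**No union bound works in general.** Let $K=4p$ with $p$ an odd prime. Name the arms $u_i,v_i,u'_i,v'_i$ for $i\in\mathbb Z_p$, and fix a true ranking with all $v,v'$ arms above all $u,u'$ arms. Let $\mathcal I_{ij}$ consist of the false pairs $(u_i,v_{i+j})$ and $(u'_j,v'_{i+2j})$, together with the true order on the other $K-4$ arms.

Any two of $i,\ i+j,\ j,\ i+2j$ determine $(i,j)$. Two such answers thus share at most one of their four special arms, so a false pair of one is reversed in the other. Adding each uncovered ranking as its own answer gives a pairwise task. No false pair belongs to two sets $\mathcal I_{ij}$. Any collection of false pairs that meets every wrong answer therefore has at least $K^2/16$ members.

**Tolerance and sums.** Consider two modifications for Gaussian arms, and write $v_{ab}=1/N_a+1/N_b$.

- In *$\varepsilon$-top-$k$ identification*, a set is wrong if it contains an arm more than $\varepsilon$ below the $k$-th largest mean. The GLR rule returns the empirical top set $S$ once $\hat\mu_a-\hat\mu_b+\varepsilon>\sqrt{2\beta v_{ab}}$ for all $a\in S$, $b\notin S$.
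- In a *sum task*, the disjoint cells are defined by signs of $\lambda_a+\lambda_b$. The GLR rule certifies the empirical sign once $|\hat\mu_a+\hat\mu_b|>\sqrt{2\beta v_{ab}}$.

**Proposition 4.** *Fix $\kappa\in(0,2)$ and $\varepsilon>0$, and suppose $\beta\le\kappa\log K$ for all $t\le K^2$. For each modification there are tasks, instances and sampling rules, with $K\to\infty$, whose error probability tends to one.*

The proof is in Appendix E. In particular, allowing a tolerance in top-$k$ identification doubles the required multiplicity correction.

## 8 CONCLUSIONS

In pairwise pure exploration, the multiplicity correction is governed by the arms that an answer mentions. Likelihood ratio stopping can therefore use per-arm budgets, as interval rules do, and the budgets can be adapted to costs.

Two questions remain. We have not determined the optimal iterated-logarithm terms. We have also not constructed a sampling rule that attains the counts of Proposition 3 uniformly in $K$, and such a rule may require further assumptions on the task.

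# Supplementary Material

Throughout, each arm's rewards are drawn in advance as an i.i.d. sequence, independently across arms.

## A PROOF OF THEOREM 1

For each $a\in V_m$, choose a *partner* $b(a)$ and a sign $\sigma_a$ such that either $(b(a),a)\in\mathcal I_m$ and $\sigma_a=1$, or $(a,b(a))\in\mathcal I_m$ and $\sigma_a=-1$. Set
$$z_a=\sqrt{2B_a+2},\quad q_a=\bar\Phi(z_a),\quad\gamma=\frac1{2\sqrt{2B+2}},\quad h=\frac\gamma K,\quad n=\Big\lceil\frac{32KB}{h^2}\Big\rceil.$$
Then $z_a\ge\sqrt{2B_a}+2\gamma$, $\sqrt{2B/n}<h/4$, and $Kn\le400K^4B^2$.

Assign the means $0,h,\dots,(K-1)h$ in an order that agrees with $\mathcal I_m$. Since each $q_a<1/40$, some $S\subseteq V_m$ satisfies
$$\min\Big\{\sum_{a\in V_m}q_a,\frac1{10}\Big\}\le\sum_{a\in S}q_a\le\frac18.$$

Pull each arm of $S$ once, and *flag* $a$ if $\sigma_a(\hat\mu_a-\mu_a)>z_a$. If exactly one arm is flagged, bring every other arm to $n$ pulls. Let $A_a$ be the event that $a$ is flagged and the following three conditions hold.

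1. No other arm is flagged. This fails with probability at most $1/8$.
2. The running mean of $b=b(a)$ always satisfies $\sigma_a(\hat\mu_b-\mu_b)<z_a-\gamma$. Since $z_a-\gamma>2.2$, this fails with probability less than $1/8$ by (1).
3. Every arm other than $a$ has its $n$-sample mean within $h/4$ of its true mean. By Chebyshev's inequality, this fails with probability at most $16K/(nh^2)\le1/4$.

These conditions do not involve the rewards of $a$, so $\mathbb P(A_a)\ge q_a/2$. The events $A_a$ are disjoint.

On $A_a$, condition 2 keeps $a$ and its partner in the wrong empirical order, so $m$ is never certified. After the second batch, any two arms other than $a$ are empirically separated by at least $h/2>2\sqrt{2B/n}$. Arm $a$ is separated from each of them by more than
$$z_a-\gamma-h/4\ge\sqrt{2B_a}+\sqrt{2B/n}.$$
Every pair of the empirical ranking is then certified. The procedure has therefore stopped by this time, and its answer is wrong. Summing over $a\in S$ completes the proof. ∎

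## B PROOF OF THEOREM 2

We use Egerváry's theorem in the following form. In a bipartite graph with positive vertex weights $\beta_a$, there are a vertex cover $Q$ and edge weights $y_e\ge0$ such that
$$y(a):=\sum_{e\ni a}y_e\le\beta_a\ \text{ for all }a,\qquad\sum_ey_e=\sum_{a\in Q}\beta_a.\tag{5}$$
Since $\sum_ey_e\le\sum_{a\in Q}y(a)$, it follows that $y(a)=\beta_a$ for every $a\in Q$.

Fix $\mu$, and let $\rho_a$ be the measure that Definition 2 provides for $\mu_a$. Define the likelihood ratios
$$L_a(t,\xi)=e^{\ell_a(t,\mu_a)-\ell_a(t,\xi)},\qquad M_a(t)=\int L_a(t,\xi)\,\rho_a(d\xi).$$
They start at one, change only when $a$ is pulled, and preserve their conditional mean when it is.

**Step 1: one supermartingale per pattern.** For a wrong answer $m$ and $H\subseteq V_m$, let $\Gamma(m,H)$ be the graph on $V_m\setminus H$ whose edges are the false pairs of $\mathcal I_m$ that avoid $H$. Call $(m,H)$ a *pattern* if this graph is bipartite.

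For each pattern, fix $Q$ and $y$ as in (5), and put $R=H\cup Q$. These choices do not depend on the data. Let $\mu^\xi$ be $\mu$ with its coordinates in $R$ replaced by $(\xi_a)_{a\in R}$, and define
$$X_{m,H}(t)=\prod_{b\in V_m\setminus R}M_b(t)^{y(b)/\beta_b}\ \int\mathbf 1\{\mu^\xi\in C_m\}\prod_{a\in R}L_a(t,\xi_a)\,\rho_a(d\xi_a).$$

Pulling an arm of $R$ changes only the integral and preserves its conditional mean. Pulling $b\in V_m\setminus R$ changes only the factor of $b$, whose exponent lies in $[0,1]$. By Jensen's inequality, $X_{m,H}$ is a nonnegative supermartingale.

**Step 2: mixing the patterns.** For $z\ge1$, let
$$E(t)=\sum_{(m,H)}\frac{\prod_{a\in R}z\delta_a}{\prod_{a\in V_m}(1+2z\delta_a)}\,X_{m,H}(t).$$

To bound $E(0)$, label each arm independently $0$, $1$ or $2$, with probabilities proportional to $1$, $z\delta_a$ and $z\delta_a$. Set $\lambda_a=\mu_a$ if the label is $0$, and draw $\lambda_a\sim\rho_a$ otherwise.

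Membership in $C_m$ depends only on the coordinates in $V_m$. The $(m,H)$ term of $E(0)$ is therefore the probability of the following event: $\lambda\in C_m$ and, within $V_m$, label $1$ occurs exactly on $H$ and label $2$ exactly on $Q$.

These events are disjoint, because $\lambda$ determines $m$ and the labels then determine $H$. Thus $E(0)\le1$. If $\mu\in C_{m^*}$, each of the events requires a nonzero label in $V_{m^*}$, so
$$E(0)\le1-\prod_{a\in V_{m^*}}(1+2z\delta_a)^{-1}\le1-e^{-2z\eta}.\tag{6}$$

**Step 3: a certified wrong answer yields a pattern.** Suppose a wrong answer $m$ is certified at time $t$. Put
$$f_a=g_a(t,\mu_a)/\beta_a,\qquad O_a=\{\xi:g_a(t,\xi)=0\},\qquad H=\{a\in V_m:f_a>1\}.$$
Each $O_a$ is nonempty: it is $J$ for an unsampled arm, and otherwise this follows from (3). Also by (3), whenever $f_a>0$,
$$M_a(t)\ge\int_{O_a}L_a(t,\xi)\,\rho_a(d\xi)\ge e^{\beta_af_a}.\tag{7}$$

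Let $(a,b)$ be an edge of $\Gamma(m,H)$. Applying (4) to $(\mu_a,\mu_b)$ gives
$$f_a+f_b>1.\tag{8}$$
Both terms are at most one, so both are positive.

For $\xi\in O_a$, the left side of (4) at $(\xi,\mu_b)$ equals $f_b\le1$. Hence $\xi>\mu_b\ge\mu_a$, so $O_a$ lies above $\mu_a$. Symmetrically, $O_b$ lies below $\mu_b$. No arm can therefore be the first entry of one edge and the second entry of another. The graph is bipartite, and $(m,H)$ is a pattern.

**Step 4: moving $R$ reaches the wrong cell.** Suppose $\xi_a\in O_a$ for all $a\in R$. We claim that $\mu^\xi\in C_m$. Take $(a,b)\in\mathcal I_m$.

- If neither arm is in $R$, the pair is not false, because $R$ meets every false pair.
- If at least one arm is in $R$, consider the left side of (4) at $(\mu^\xi_a,\mu^\xi_b)$. An arm in $R$ contributes zero, and an arm outside $R$ contributes at most one. Certification then forces $\mu^\xi_a>\mu^\xi_b$.

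**Step 5: the evidence repays the prior.** Every arm in $H$, and every arm with $y(a)>0$, has $f_a>0$. Restrict the integral in $X_{m,H}$ to $\prod_{a\in R}O_a$. Step 4, inequality (7) and the identity $y(a)=\beta_a$ on $Q$ give
$$\log X_{m,H}(t)\ge\sum_{a\in H}\beta_af_a+\sum_{a\in V_m\setminus H}y(a)f_a=\sum_{a\in H}\beta_af_a+\sum_{e=(a,b)}y_e(f_a+f_b).$$
By (5) and (8), the right side is at least $\sum_{a\in R}\beta_a$. Hence $X_{m,H}(t)\ge\prod_{a\in R}\delta_a^{-1}$, and
$$E(t)\ge z^{|R|}e^{-2z\eta}.$$

With $z=1$, Ville's inequality and (6) bound the error probability by $e^{2\eta}(1-e^{-2\eta})=e^{2\eta}-1$.

If the defect is at least $r$, then $|R|\ge r$, and Ville's inequality gives the bound $z^{-r}e^{2z\eta}$. Take $z=r/(2\eta)$ if this is at least one. Otherwise the claimed bound exceeds one. ∎

## C PROOFS OF THE THRESHOLDS

### C.1 Proposition 1

**(a)** Let $\rho$ be the Beta$(1/2,1/2)$ distribution. The Krichevsky–Trofimov bound (Willems et al., 1995) states that $\int e^{-\ell}\,d\rho\ge1/(2\sqrt n)$.

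Under the substitution $\xi=\sin^2\vartheta$, the measure $\rho$ becomes uniform on $(0,\pi/2)$, and $\ell$ becomes convex with infimum zero. On either side of the minimizer, write $\ell=h(v)$, where $v$ is the distance to the minimizer. Set $h=\infty$ beyond the interval.

If $h(v_0)=\psi$, convexity gives $h(v_0+v)\ge\psi+h(v)$. The region $\{\ell>\psi\}$ thus carries at most a fraction $e^{-\psi}$ of the integral. For $e^\psi=1+2\sqrt n$,
$$\int_{\ell\le\psi}e^{-\ell}\,d\rho\ge\frac{1-e^{-\psi}}{2\sqrt n}=e^{-\psi}.$$
Multiplying by $e^{\ell(\mu_0)}$ gives (3).

**(b)** Take $\delta_a=0.4\,\delta/s$. Then $e^{2\eta}-1=e^{0.8\delta}-1\le\delta$ for $\delta\le1/2$. It remains to show that (2) implies (4).

Choosing $\lambda_a=\lambda_b=1/2$ shows that $Z_{a,b}(t)\le t\log2$. So (2) requires $2^t>32t$, that is, $t\ge9$. For such $t$,
$$(1+2\sqrt{N_a})(1+2\sqrt{N_b})\le(1+\sqrt{2t})^2\le3.2\,t.$$
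For all $\lambda_a\le\lambda_b$ we obtain
$$g_a+g_b>\log(8st/\delta)-\log(3.2\,t)=\beta_a=\beta_b.$$

**(c)** Choose $m$ attaining $\eta$, with signs and partners as in Appendix A. *Flag* arm $a$ at count $n$ if its mean $x_n$ satisfies $\sigma_a(x_n-\frac12)>0$ and $\phi_{\rm inf}(n,n\,d(x_n,\frac12))>\beta_a$.

We first show that a fair coin is eventually flagged with probability at least $\delta_a/16$. By symmetry take $\sigma_a=1$. Let $Y_n$ be the likelihood ratio, against the fair coin, of a coin whose mean is uniform on $(\frac12,1)$. Under this mixture, the first flagged count $\nu$ is almost surely finite.

If $n=0$ or $x_n\le\frac12$, then $Y_n\le1$. At any other unflagged count, Pinsker's inequality gives
$$Y_n\le2e^{n\,d(x_n,1/2)}\sqrt{\frac{\pi}{2n}}\le\frac{2(1+2\sqrt n)}{\delta_a}\sqrt{\frac\pi{2n}}<\frac8{\delta_a}.$$
One observation at most doubles $Y_n$. Under the fair coin, therefore,
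$$1=\mathbb E[Y_\nu;\nu<\infty]\le16\,\mathbb P(\nu<\infty)/\delta_a.$$

Now choose $n_0$ large, and then choose $\mu\in C_m$ without ties so close to $(\frac12,\dots,\frac12)$ that:

- each $a\in V_m$ is flagged within $n_0$ pulls with probability at least $\delta_a/20$;
- in each of the finitely many flagged states, the interval $\{\lambda:g_a\le\beta_a\}$ lies strictly on the $\sigma_a$ side of all the true means.

Leave the arm of $V_m$ with the smallest budget unsampled. Visit the other arms of $V_m$ in turn, pulling each at most $n_0$ times. At the first flag, freeze that arm $a$ and pull all other arms cyclically.

The intervals $\{g_b\le\beta_b\}$ of the other arms shrink to their distinct means. Disjoint intervals imply (4), so after a flag the procedure stops almost surely.

Answer $m$ cannot be certified before the flag, since one of its arms is unsampled. After the flag, evaluate (4) at $\mu_b$, for $b=b(a)$, and at a point where $g_a=0$. This shows that certifying $m$ requires $g_b(t,\mu_b)>\beta_b$.

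By (3) and Ville's inequality, this last inequality never holds with probability at least $1-\delta_b\ge1/2$. In that event $b$ is also never flagged. By independence across arms, the probability that $a$ is flagged first and the answer is wrong is at least half the probability that $a$ is flagged first.

The visited arms have total budget at least $\eta/2$. Summing over them gives an error probability of at least $(1-e^{-\eta/40})/2$. ∎

### C.2 Proposition 2

For integers $j,k\ge0$ and each side of $\mu_0$, put mass
$$\frac1{2(j+1)(j+2)(k+1)(k+2)}$$
on the point $\xi\in J$ on that side with $2^jd(\xi,\mu_0)=k$. If there is no such point, put the mass at $\mu_0$. This defines a probability measure $\rho$.

Given $n$ and $x$, let
$$W=n\,d(x,\mu_0),\qquad j=\lceil\log_2n\rceil,\qquad k=\max\{\lceil2^jd(x,\mu_0)\rceil-1,0\}.$$
The corresponding point $\xi$ exists between $\mu_0$ and $x$. Writing $\theta(\cdot)$ for the natural parameter, we have
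$$d(x,\mu_0)-d(x,\xi)-d(\xi,\mu_0)=(x-\xi)(\theta(\xi)-\theta(\mu_0))\ge0.$$
Hence $\ell(\xi)\le2^jd(x,\mu_0)-k\le1$, and so $\phi_{\rm dev}(n,\ell(\xi))<0$.

Since $j+2\le\log_2(8n)$ and $k\le2W$, this one point contributes at least
$$\frac{e^{W-1}}{8\log_2^2(8n)\,(1+W)^2}=e^{\phi_{\rm dev}(n,W)}$$
to the integral in (3). This proves admissibility.

For the threshold, take $\delta_a=\delta/(2es)$ and apply Theorem 2 with $r=1$. Again we show that (2) implies (4). With $S=\ell_a+\ell_b$, concavity of the logarithm gives
$$g_a+g_b\ge S-4\log(1+S/2)-4\log\log_2(8t)-2\log(8e).$$

The function $S-4\log(1+S/2)$ increases for $S\ge2$. At $S=u+4\log u$ it is at least $u$, because $u>13$ implies $1+2\log u\le u/2$. Under (2), therefore,
$$g_a+g_b>\log(s/\delta)+8-2\log(8e)>\log(2es/\delta).\qquad∎$$

## D PROOF OF PROPOSITION 3

**(a)** Let $\alpha=\varepsilon/12$. Suppose arm $a$ has $N$ samples with mean $x_N$. Write $W_N=N(x_N-\mu_a)^2/2$ and $D=d(\mu_a,\lambda)$. We have
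$$\ell_a(\lambda)\ge(1-\alpha)ND-W_N/\alpha,\qquad2\log(1+\ell)\le\alpha\ell+2\log(2/\alpha).$$
Therefore $g_a(\lambda)\ge(1-2\alpha)ND-\Psi_N$, where
$$\Psi_N=W_N/\alpha+2\log\log_2(8N)+2\log(2/\alpha)+\log(8e).$$

Let $\tau_a$ be the least count from which both of the following always hold:
$$(1-3\alpha)N\ge(1+3\alpha)n_a\beta_a,\qquad\alpha^2N\ge2n_a\Psi_N.\tag{9}$$
We claim that for $N\ge\tau_a$ and every $\lambda$,
$$g_a(\lambda)/\beta_a\ge(1+3\alpha)n_aD-\alpha.\tag{10}$$
This is trivial if the right side is nonpositive. Otherwise $n_aD>\alpha/2$, so the second condition in (9) gives $\Psi_N\le\alpha ND$. The first condition then gives (10).

For $(a,b)\in\mathcal I_m$ and $\lambda_a\le\lambda_b$, add (10) for the two arms. By feasibility, the left side of (4) is at least $1+\alpha$. Hence $m$ is certified.

The second condition in (9) holds whenever
$$N\ge C_\varepsilon\big(1+n_a\log\log(16+n_a)\big)\quad\text{and}\quad|x_N-\mu_a|\le h:=\sqrt{\alpha^3/(2n_a)}.$$
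By (1), the last count that violates $|x_N-\mu_a|\le h$ has expectation at most
$$\sum_{j\ge1}2e^{-jh^2/2}\le8n_a/\alpha^3.$$
Since $(1+3\alpha)/(1-3\alpha)\le1+\varepsilon$, the bound on $\mathbb E\tau_a$ follows after enlarging $C_\varepsilon$.

**(b)** We may assume that the expected cost is finite. Answer $m$ is returned with probability $p\ge1-\delta$ under $\mu$. Under any $\lambda\notin C_m$, it is returned with probability $q\le\delta/(K(K-1))$.

Lemma 1 of Kaufmann et al. (2016) states that $\sum_a\mathbb E_\mu[N_a]\,d(\mu_a,\lambda_a)\ge\mathrm{kl}(p,q)$, where the counts are taken at the stopping time and $\mathrm{kl}$ is the binary relative entropy. Furthermore,
$$\mathrm{kl}(p,q)\ge p\log(1/q)-\log2\ge\Lambda,$$
where $\Lambda$ is the bracket in the statement.

If $\Lambda\le0$, there is nothing to prove. Otherwise, take $\lambda$ to differ from $\mu$ only on a pair of $\mathcal I_m$. This shows that $(\mathbb E_\mu[N_a]/\Lambda)_a$ is feasible, so the expected cost is at least $T^*\Lambda$. ∎

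## E PROOF OF PROPOSITION 4

In both constructions, *measuring* an arm means bringing it to $\lceil\log^2K\rceil$ pulls. With probability tending to one, all measured arms are within $o(1)$ of their true means. The total time is below $K^2$ for large $K$.

**Tolerance.** Let $K=2k$. Choose $\gamma\in(0,1)$ so small that
$$z=\frac{\sqrt{\kappa\log K}}{1-\gamma}$$
satisfies $K\bar\Phi(z)\to\infty$. This is possible because $\kappa<2$. Give $k$ high arms mean $(1+\gamma)\varepsilon$ and $k$ low arms mean $0$. Put $n=\lfloor z^2/\varepsilon^2\rfloor$ and $h=z/\sqrt n$, so that $h\ge\varepsilon$ and $h\to\varepsilon$.

Pull every arm $n$ times, except for one high arm, whose omission prevents stopping. With probability tending to one, some low arm $a$ has $\hat\mu_a\ge h$ and some high arm $b$ has $\hat\mu_b\le(1+\gamma)\varepsilon-h$. Freeze these two arms and measure the rest.

Since $\hat\mu_a>\hat\mu_b$, the empirical top set always contains a low arm, so any stop is an error. At the end, this set consists of the high arms with $b$ replaced by $a$. We check that each of its tests passes.

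- For $(a,b)$, the left side is at least $(2-\gamma)h$ and the right side is at most $2(1-\gamma)h$.
- For a pair with one frozen arm, the left side is at least $h+\varepsilon-o(1)$ and the right side is at most $(\sqrt2+o(1))h$.
- For any other pair, the left side is at least $2\varepsilon-o(1)$ and the right side is $o(1)$.

The rule therefore stops with a wrong set.

**Sums.** Let $K=2^q-1$, and identify the arms with the nonzero vectors of $\mathbb F_2^q$. For each set $U$ of arms whose vectors sum to zero, that is, each Hamming codeword, define a cell by
$$\lambda_a+\lambda_b>0\ \text{ for distinct }a,b\in U,\qquad\lambda_a+\lambda_b<0\ \text{ for distinct }a,b\notin U.$$
Two such sets differ in at least three arms. One of them thus contains two arms outside the other, and their cells are disjoint. Complete the task with the remaining sign patterns of the sums.

Let every mean be $-1$, so that the correct answer is $U=\emptyset$. Pull each arm once. The number of observations above $\sqrt{\kappa\log K}$ is binomial with mean $K^{1-\kappa/2-o(1)}$, so it exceeds $q$ with probability tending to one. The corresponding vectors are then linearly dependent and contain a nonempty zero-sum set $U$.

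Freeze $U$ and measure the other arms. The pairs inside $U$ satisfy $\hat\mu_a+\hat\mu_b>2\sqrt\beta$. This certifies them and prevents the correct answer from being certified. The pairs outside $U$ are certified after measurement. The rule therefore stops with a wrong answer, with probability tending to one. ∎
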